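\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{update}{Update}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PG}{\mathrm{PG}}

\title{A Sharp Committal Criterion for\\ Stochastic Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei et al.\ (2021) proved that an on-policy method can converge to an optimal policy almost surely only if its committal rate is at most $1$, and asked for a condition that is both necessary and sufficient. We find one for softmax policy gradient whose learning rate is an arbitrary nondecreasing function of the gap between the two largest logits.
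\emph{First}, such a method converges almost surely, in all finite discounted MDPs with a fully supported initial distribution and at every scale of the learning rate, if and only if sampling one action $a$ forever gives $t\log t\cdot(1-\pi_t(a))\to\infty$.
\emph{Second}, sufficiency holds with noisy returns, baselines and ties. Convergence without a smallness condition was known for constant learning rates in bandits and finite-horizon MDPs. We prove it for unbounded learning rates and an infinite horizon.
\emph{Third}, at the boundary $1-\pi_t(a)=\Theta(1/(t\log t))$, an unbiased gradient method with committal rate $1$ can have probability zero of converging to the optimum, which disproves a conjecture of Mei et al.
\emph{Finally}, when optimal actions are unique and the learning rate grows as a sublinear power of the gap, we obtain the last-iterate rate $t^{-1+o(1)}$ and the exact almost sure regret.
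\end{abstract}

\section{Introduction}

An on-policy method learns from actions drawn by the policy it is training. If it reacts too strongly to those actions, it may stop drawing the others before it has found the best one \citep{chung}. \citet{mei21} measure this tendency by the \emph{committal rate} $\kappa$, the polynomial speed at which $\pi_t(a)$ tends to $1$ when the method is fed the action $a$ forever. Their main theorem says that almost sure global convergence requires $\kappa\le1$ for each sub-optimal action. This accounts for the failure of stochastic natural policy gradient (NPG), which has $\kappa=\infty$, whereas softmax policy gradient (PG) has $\kappa=1$. They left open the problem of finding a necessary and sufficient condition. They conjectured that, when the optimal action shares its committal rate with a sub-optimal one, $\kappa\in(0,1]$ characterizes global convergence at a polynomial rate.

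Later work proved convergence for particular methods. Stochastic NPG converges in discounted MDPs when it is given exact action values and the exact value baseline, which make every update an improvement \citep{mei22}. Softmax PG converges in stochastic bandits with a small constant learning rate \citep{mei23}. The results closest to ours remove the smallness condition. \citet{mei24} prove almost sure convergence with any constant learning rate in bandits without ties, with pathwise regret $O(\log T)$. \citet{robertson} allow ties and treat finite-horizon MDPs. In discounted MDPs, arbitrary constant learning rates are known to work with exact gradients \citep{liu}. A parallel line of work asks how small the learning rate must be for the \emph{expected} regret in bandits to be logarithmic \citep{baudry,lattimore,jia}. In that context \citet{lattimore} suggests raising the learning rate once the logits have separated.

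These results do not locate the boundary between success and failure. We locate it for a family that contains softmax PG and, on two actions, NPG. The learning rate at a state is multiplied by $h(u)$, where $u$ is the gap between the two largest logits and $h$ is any positive nondecreasing function. Our contributions are as follows.
\begin{itemize}
\item \emph{First}, we give a necessary and sufficient committal condition for this family (Theorem~\ref{thm:main}). The boundary is at $1/(t\log t)$, strictly inside the class $\kappa=1$.
\item \emph{Second}, we prove almost sure convergence in discounted MDPs for all adapted learning rates between a positive constant and $o(u)$ (Theorem~\ref{thm:suff}). To our knowledge this is new even for an arbitrary constant learning rate.
\item \emph{Third}, we exhibit a way to fail that the committal rate does not detect, and disprove the conjecture (Theorem~\ref{thm:nec}).
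\item \emph{Finally}, we determine the last-iterate exponent and the exact pathwise regret, which show how much acceleration is compatible with almost sure convergence (Theorems~\ref{thm:rate} and~\ref{thm:regret}).
\end{itemize}
All proofs are in the appendix.

\section{On-policy Policy Gradient with Policy-Dependent Learning Rates}
\label{sec:setting}

\subsection{RL Settings and Notations}

Consider an MDP with $S$ states, $K\ge2$ actions, transition kernel $P$, mean rewards $r(s,a)\in[-1,1]$ and discount factor $\gamma\in[0,1)$. As in \citep{agarwal,mei21,mei22}, we assume the following throughout.

\begin{assumption}[Full support]
The initial distribution $\mu$ has $\mu_{\min}:=\min_s\mu(s)>0$.
\end{assumption}

Write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action value and advantage functions, and $d^\pi_\mu$ for the normalized discounted state distribution. A star marks optimal values. The objective is $J(\pi):=V^\pi(\mu)$. Put $w^\pi(s):=d^\pi_\mu(s)/(1-\gamma)\in[\mu_{\min},1/(1-\gamma)]$. The performance difference lemma \citep{kakade} states that
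\begin{equation}\label{eq:pdl}
J(\pi')-J(\pi)=\sum_s w^{\pi'}(s)\sum_a\pi'(a|s)\,A^\pi(s,a),
\end{equation}
and likewise for any other initial distribution. In particular $V^\pi$, $A^\pi$ and $J(\pi)$ are Lipschitz in $\pi$.

The iterates are $\pi_t(\cdot|s)=\mathrm{softmax}(\theta_t(s,\cdot))$, with $\theta_1\in\R^{S\times K}$ arbitrary. We abbreviate $J(\pi_t)$, $A^{\pi_t}$, $w^{\pi_t}$ to $J_t$, $A_t$, $w_t$. The history before the $t$-th sample is $\cF_t$, and $\E_t,\PP_t$ condition on it.

\subsection{On-policy Stochastic Gradient Updates}

Let $e_a$ be the $a$-th unit vector. Our positive results hold for both of the following estimators.

\begin{definition}[On-policy estimators]\label{def:est}
\textbf{(a) Sampled state.} Draw $s_t\sim d^{\pi_t}_\mu$ and $a_t\sim\pi_t(\cdot|s_t)$. Observe a return $G_t$, bounded in absolute value by a fixed constant, with $\E_t[G_t\mid s_t,a_t]=Q^{\pi_t}(s_t,a_t)-\bar V_t(s_t)$. Here $\bar V_t$ is any $\cF_t$-measurable baseline, possibly zero. Set
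\[
\hat g_t(s,\cdot)=\frac{\I\{s=s_t\}}{1-\gamma}\,G_t\,\big(e_{a_t}-\pi_t(\cdot|s)\big).
\]
\textbf{(b) Parallel sampling} \citep{mei21}, for rewards in $(0,1]$. Draw $a_t(s)\sim\pi_t(\cdot|s)$ independently for all $s$, and set
\[
\hat g_t(s,\cdot)=w_t(s)\,Q^{\pi_t}(s,a_t(s))\,\big(e_{a_t(s)}-\pi_t(\cdot|s)\big).
\]
\end{definition}

Estimator (a) needs only roll-outs. For example, $G_t$ can be $1/(1-\gamma)$ times the reward seen after an independent geometric number of steps from $(s_t,a_t)$. Since $\E|\I\{a'=a\}-\pi(a)|\le2\pi(a)$ for $a'\sim\pi$, both estimators satisfy, for some constant $B$,
\begin{equation}\label{eq:est}
\begin{gathered}
\E_t\,\hat g_t(s,a)=w_t(s)\,\pi_t(a|s)\,A_t(s,a),\qquad \sum_a\hat g_t(s,a)=0,\\
|\hat g_t(s,a)|\le B,\qquad \E_t|\hat g_t(s,a)|\le B\,\pi_t(a|s).
\end{gathered}
\end{equation}
The mean in \eqref{eq:est} is the true gradient of $J$.

\begin{update}[Softmax PG, adapted learning rate]\label{up:gen}
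$\theta_{t+1}(s,\cdot)\gets\theta_t(s,\cdot)+\eta_t(s)\,\hat g_t(s,\cdot)$ for all $s$, where $\eta_t(s)>0$ is $\cF_t$-measurable.
\end{update}

The \emph{margin} $u_t(s)\ge0$ is the largest entry of $\theta_t(s,\cdot)$ minus the second largest. The gradient at $s$ is $O(e^{-u_t(s)})$, so it is natural to compensate for a large margin by a longer step.

\begin{update}[$\PG(h)$]\label{up:h}
Given $\eta>0$ and a nondecreasing \emph{gain} $h:[0,\infty)\to(0,\infty)$, run Update~\ref{up:gen} with $\eta_t(s)=\eta\cdot h(u_t(s))$.
\end{update}

By a \emph{deterministic bandit} we mean the main setting of \citep{mei21}: $S=1$, $\gamma=0$, $r\in(0,1]^K$ and $\hat g_t=r(a_t)(e_{a_t}-\pi_t)$. The gain $h\equiv1$ gives softmax PG. On two actions, the gain $h(u)=1+\cosh u=1/(2\pi(1)\pi(2))$ produces exactly the policies of stochastic NPG.

\section{A Necessary and Sufficient Committal Condition}
\label{sec:main}

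In a deterministic bandit, let $\tilde\pi_t$ be the policies obtained under \emph{fixed sampling} of $a$, that is, with $a_t=a$ for all $t$. The committal rate of \citep{mei21} is
\[
\kappa=\sup\Big\{\alpha\ge0:\ \limsup_{t\to\infty}t^\alpha\,\big(1-\tilde\pi_t(a)\big)<\infty\Big\}.
\]
Our criterion reads the same trajectory on a finer scale.

\begin{theorem}[Committal criterion]\label{thm:main}
For every nondecreasing gain $h$, the following are equivalent.
\begin{enumerate}
\item[\textbf{(i)}] For every $\eta>0$, every MDP as in Section~\ref{sec:setting}, either estimator and every $\theta_1$, $\PG(h)$ satisfies $J_t\to J^*$ almost surely.
\item[\textbf{(ii)}] The same holds in all deterministic bandits with two actions.
\item[\textbf{(iii)}] For one (equivalently, every) choice of deterministic bandit, $\eta$, $\theta_1$ and $a$,
\begin{equation}\label{eq:crit}
\lim_{t\to\infty}\ t\log t\cdot\big(1-\tilde\pi_t(a)\big)=\infty.
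\end{equation}
\item[\textbf{(iv)}] $h(u)/u\to0$ as $u\to\infty$.
\end{enumerate}
\end{theorem}

The link between (iii) and (iv) is a deterministic calculation.

\begin{lemma}[Fixed sampling]\label{lem:fixed}
For $\PG(h)$ there is $C>0$ such that $1-\tilde\pi_t(a)\le C/(t\,h(\frac12\log t))$ for large $t$. If $h(u)=O(u)$, there is also $c>0$ such that $1-\tilde\pi_t(a)\ge c/(t\,h(3\log t))$ for large $t$, and $\kappa=1$.
\end{lemma}

The next two subsections give the probabilistic implications, each in a stronger form than Theorem~\ref{thm:main} requires.

\subsection{Sufficiency: Global Convergence in General MDPs}

\begin{assumption}[Sublinear learning rates]\label{as:step}
There are $\eta_{\min}>0$ and a nondecreasing function $H$ with $H(u)/u\to0$ such that $\eta_{\min}\le\eta_t(s)\le H(u_t(s))$ for all $t$ and $s$.
\end{assumption}

\begin{theorem}[Almost sure global convergence]\label{thm:suff}
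Under Assumption~\ref{as:step}, Update~\ref{up:gen} with either estimator satisfies $V^{\pi_t}(s)\to V^*(s)$ for all $s$, almost surely.
\end{theorem}

With large noisy steps, $J_t$ need not increase even in expectation. The ranking of the actions changes with the policy, and there is no last stage from which to start an induction. We deal with this through a potential for each pair $(s,a)$ whose drift is decided by the sign of $A_t(s,a)$ alone.

\begin{definition}[Potential]\label{def:N}
Fix a convex $C^2$ function $f$ that is constant on $(-\infty,-2]$ and has $f(y)=y$ for $y\ge-1$. For $W\ge1$ and $x\in\R^K$, let $N(x)$ be the positive solution of
\begin{equation}\label{eq:N}
\frac WN+\sum_{b}f\Big(\frac{x_b}N\Big)=1 .
\end{equation}
Set $N_t(s,a):=N(x)$ with $x_b=\theta_t(s,b)-\theta_t(s,a)$.
\end{definition}

With $L:=2K+1$, we show in Appendix~\ref{app:pot} that $N$ is well defined and that
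\begin{equation}\label{eq:Npi}
\frac1L\log\frac1{K\pi_t(a|s)}\ \le\ N_t(s,a)\ \le\ L\max\Big\{W,\ \log\frac1{\pi_t(a|s)}\Big\}.
\end{equation}
So $N_t$ behaves like $\log(1/\pi_t(a|s))$. Its benefit is that all logits that are not far below $\theta_t(s,a)$ enter \eqref{eq:N} only through their sum. The update conserves the sum of all logits. Hence the noise of the likelier actions cancels, and only terms of order $\pi_t(a|s)$ remain. The next four lemmas are stated under the hypotheses of Theorem~\ref{thm:suff}.

\begin{lemma}[Drift]\label{lem:drift}
For every $\Delta>0$ there are $W\ge1$ and $c>0$ such that, for all $t,s,a$ and with $N_t=N_t(s,a)$:
\textbf{(i)} if $|A_t(s,a)|\ge\Delta$, then $|N_{t+1}-N_t|\le N_t/4$;
\textbf{(ii)} if $A_t(s,a)\ge\Delta$, then $\E_tN_{t+1}\le N_t-c\,\pi_t(a|s)$;
\textbf{(iii)} if $A_t(s,a)\le-\Delta$, then $\E_t[1/N_{t+1}]\le1/N_t$.
\end{lemma}

It follows that a good action cannot be ignored forever, and that a rare bad action is unlikely to return.

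\begin{lemma}[Good and bad actions]\label{lem:goodbad}
Let $\Delta>0$.
\textbf{(i)} Almost surely, no pair has $A_t(s,a)\ge\Delta$ for all large $t$.
\textbf{(ii)} For every $\delta\in(0,1)$ there is $\delta'\in(0,\delta)$ with the following property. If $\pi_t(a|s)\le\delta'$ and $\tau:=\inf\{k\ge t:A_k(s,a)>-\Delta\}$, then
\[
\PP_t\big(\pi_k(a|s)\ge\delta\text{ for some }k\in[t,\tau]\big)\le\frac1{2SK}.
\]
\end{lemma}

Once a good action has probability $\delta$, there is a definite chance of a definite gain. It is essential that the size of the gain does not depend on $\delta$.

\begin{lemma}[Improvement]\label{lem:improve}
For all $\Delta>0$ and $\delta\in(0,1)$ there is $\rho>0$ such that, if some pair has $\pi_t(a|s)\ge\delta$ and $A_t(s,a)\ge\Delta$, then $\PP_t(\sup_{k\ge t}J_k\ge J_t+\mu_{\min}\Delta/2)\ge\rho$.
\end{lemma}

For a deterministic policy $\sigma$, let $\nu_\sigma(\pi):=\max\{\pi(a|s):A^\sigma(s,a)\ne0\}$, with $\max\emptyset=0$. This measures the distance from $\pi$ to the set of policies that only use actions tied with those of $\sigma$.

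\begin{lemma}[Escape and capture]\label{lem:local}
\textbf{(i)} If $\sigma$ is not optimal, there are $\eps,\rho,\delta'>0$ such that $\nu_\sigma(\pi_t)\le\delta'$ implies $\PP_t(\sup_{k\ge t}J_k\ge J(\sigma)+\eps)\ge\rho$.
\textbf{(ii)} If $\sigma$ is optimal, then for every $\eps>0$ there is $\delta'>0$ such that $\nu_\sigma(\pi_t)\le\delta'$ implies $\PP_t(\inf_{k\ge t}J_k\ge J^*-\eps)\ge1/2$.
\end{lemma}

The chance of escape in (i) stays bounded below however close $\pi_t$ is to $\sigma$. A zero-one law then gives Theorem~\ref{thm:suff}.

\begin{remark}
Conservation of the logit sum and the sorting of actions by the sign of a limiting advantage appear in the exact gradient analysis of \citet{agarwal}. Combining a uniform chance of escape with a zero-one law is a standard device for reinforced processes \citep{pemantle}. Lemma~\ref{lem:improve} is in the spirit of the comparison between PG and policy iteration in \citep{bhandari}. The main new ingredient is the potential \eqref{eq:N}.
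\end{remark}

\subsection{Necessity: Failure at Committal Rate One}

\begin{theorem}[Failure]\label{thm:nec}
Fix $\eta>0$ and consider $\PG(h)$ in deterministic bandits with two actions.
\textbf{(i)} If $h(u)=\Theta(u)$ as $u\to\infty$, there is a reward vector for which $\PP(J_t\to J^*)=0$ from every $\theta_1$.
\textbf{(ii)} If $\limsup h(u)/u>4/\eta$, or if $\liminf h(u)/u>0$, there are a reward vector and a $\theta_1$ for which $\PP(J_t\to J^*)<1$.
\end{theorem}

Take $h(u)=1+u$. Both actions have $\kappa=1$ by Lemma~\ref{lem:fixed}, and the expected update is a positive multiple of the true gradient. Yet Theorem~\ref{thm:nec}(i) applies for every $\eta$, however small. This disproves the sufficiency claim in Conjecture~1 of \citep{mei21}.

This method does not fail by locking onto an action. We have $\sum_t(1-\tilde\pi_t(a))=\infty$, so no action is sampled forever. It fails because each draw of the rarer action removes a fixed fraction of the margin. When the reward gap is small, these multiplicative losses outweigh the gains. Table~\ref{tab} lists the three behaviours.

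\begin{table}[ht]
\centering
\begin{tabular}{llcl}
\toprule
Gain $h(u)$ & $1-\tilde\pi_t(a)$ & $\kappa$ & Probability of global convergence\\
\midrule
$(1+u)^\beta$, $0\le\beta<1$ & $\Theta(1/(t\log^\beta t))$ & $1$ & $1$ on every instance\\
$1+u$ & $\Theta(1/(t\log t))$ & $1$ & $0$ on some instance\\
$1+\cosh u$ (NPG, $K=2$) & $O(e^{-ct})$ & $\infty$ & in $(0,1)$, by \citep{mei21}\\
\bottomrule
\end{tabular}
\caption{Fixed-sampling and on-policy behaviour of $\PG(h)$.}
\label{tab}
\end{table}

\section{The Geometry-Convergence Trade-off Below the Threshold}
\label{sec:rates}

The trade-off theorem of \citep{mei21} excludes, under its hypotheses, almost sure convergence at a rate $t^{-\alpha}$ with $\alpha>1$. We show that the exponent $1$ is attained by the last iterate, for all constant learning rates and for gains close to the threshold. Let $m$ be the largest number of optimal actions in any one state.

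\begin{theorem}[Last-iterate rate]\label{thm:rate}
In the setting of Theorem~\ref{thm:suff}, suppose that $H(u)=o(u/\log\log u)$. Then $J^*-J_t\le t^{-1/m+o(1)}$ almost surely. If $m=1$, then $J^*-J_t=t^{-1+o(1)}$ almost surely.
\end{theorem}

The gain does not affect this exponent, but it does change the order of the regret.

\begin{theorem}[Exact pathwise regret]\label{thm:regret}
Let $m=1$, $\eta>0$ and $h(u)=(1+u)^\beta$ with $0\le\beta<1$. Then $\PG(h)$ with either estimator satisfies
\[
\lim_{T\to\infty}\frac1{(\log T)^{1-\beta}}\sum_{t=1}^T(J^*-J_t)=\frac{S\,(K-1)}{K\,\eta\,(1-\beta)}\qquad\text{almost surely.}
\]
\end{theorem}

The limit does not depend on the rewards, the transitions, the discount factor or the noise. For $\beta=0$ and $S=1$, it identifies the constant in the pathwise $O(\log T)$ bound of \citep{mei24}. For $\beta>0$ the regret is $o(\log T)$, which is impossible for a method whose error is $\Omega(1/t)$. Thus a method with no oracle information can be accelerated and still converge almost surely. It can gain any power of $\log T$ below the first, and at $\beta=1$ convergence is lost.

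\section{Discussions}

\subsection{Scope of the Criterion}

The necessary condition of \citep{mei21} applies to every algorithm, while Theorem~\ref{thm:main} concerns a family. Some restriction is needed for any converse, because an arbitrary algorithm may do anything once it has seen two different actions. We do not cover general matrix preconditioners for $K>2$, unbounded returns, or updates along a whole trajectory. We also need $\mu$ to have full support. For these reasons Theorem~\ref{thm:suff} does not contain the finite-horizon theorem of \citep{robertson}. The question of which step sizes make a two-action learning rule infallible was studied earlier, for the linear reward-inaction scheme, by \citet{lamberton}.

\subsection{Pathwise and Expected Regret}

Our rates are asymptotic and pathwise, and the time at which they take effect is random. They are therefore consistent with the logarithmic lower bound on expected regret \citep{lai}, and with the polynomial expected regret of PG at large learning rates \citep{baudry}. For bandit algorithms with explicit exploration, almost sure regret of sub-logarithmic order was obtained by \citet{cowan}.

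\section{Conclusion and Future Work}

For softmax PG with a margin-dependent learning rate, the fixed-sampling trajectory decides almost sure global convergence, and the boundary is $1/(t\log t)$. Below it, the method solves discounted MDPs from noisy samples. At the boundary it already fails on two actions with deterministic rewards. We do not know whether \eqref{eq:crit} also governs general preconditioners, or whether the exponent $1/m$ and the factor $\log\log u$ in Theorem~\ref{thm:rate} are sharp.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

Appendix~\ref{app:main} proves the results of Section~\ref{sec:main}, and Appendix~\ref{app:rates} those of Section~\ref{sec:rates}. The martingale facts (F1)--(F5) are stated in Appendix~\ref{app:facts}. For each fixed $t$, $\theta_t$ is bounded by a deterministic constant, so all the expectations below exist. A conditional bound proved at every fixed time also holds at a finite stopping time, by splitting according to its value.

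\section{Proofs for the Committal Condition (Section~\ref{sec:main})}
\label{app:main}

\subsection{Fixed Sampling and the Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $y_t=\tilde\pi_t(a)/(1-\tilde\pi_t(a))$, so that $1-\tilde\pi_t(a)=1/(1+y_t)$. For $b\ne a$, one step raises $\theta(a)-\theta(b)$ by $\eta_tr(a)(1-\tilde\pi_t(a)+\tilde\pi_t(b))$. Hence
\begin{equation}\label{eq:odds}
y_t\exp\Big\{\frac{\eta_tr(a)}{1+y_t}\Big\}\le y_{t+1}\le y_t\exp\Big\{\frac{2\eta_tr(a)}{1+y_t}\Big\}.
\end{equation}
The left inequality shows that $y_t$ increases and that $y_{t+1}-y_t\ge\eta\,r(a)\,\tilde\pi_1(a)\,h(u_t)$. As $h\ge h(0)>0$, we get $y_t=\Omega(t)$. Once $y_t\ge1$, action $a$ has the largest logit and $\log y_t\le u_t\le\log(Ky_t)$. So for large $t$ and $k\in[t/2,t)$ we have $u_k\ge\frac12\log t$. Summing over these $k$ gives $y_t=\Omega(t\,h(\frac12\log t))$.

If $h(u)=O(u)$, the exponents in \eqref{eq:odds} tend to $0$. For large $t$ this gives $y_{t+1}-y_t\le4\eta\,h(\log(Ky_t))\le\sqrt{y_t}$. Thus $y_t=O(t^2)$, and substituting this back gives $y_t=O(t\,h(3\log t))$. Since $y_t$ is both $\Omega(t)$ and $O(t\log t)$, we have $\kappa=1$.
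\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). Theorem~\ref{thm:nec}(ii), applied for all $\eta$, shows that (ii) implies (iv). Theorem~\ref{thm:suff} with $\eta_{\min}=\eta h(0)$ and $H=\eta h$ shows that (iv) implies (i). By the second bound of Lemma~\ref{lem:fixed}, (iv) implies \eqref{eq:crit} for every choice in (iii). Conversely, if \eqref{eq:crit} holds for one choice, the first bound gives $h(\frac12\log t)=o(\log t)$. Consecutive values of $\frac12\log t$ differ by less than $1$ and $h$ is monotone, so (iv) follows.
\end{proof}

\subsection{The Potential}
\label{app:pot}

The function $f$ satisfies $0\le f'\le1$, $-2\le f(y)\le\max\{y,0\}$ and $f(y)\le yf'(y)$. As a function of $1/N\in[0,\infty)$, the left side of \eqref{eq:N} is convex, vanishes at $0$ and tends to infinity. It therefore equals $1$ exactly once.

Let $M=\max\{W,\max_bx_b\}$. Among the $K+1$ terms in \eqref{eq:N}, the largest equals $M/N$ and all are at least $-2$. Hence $1/(K+1)\le M/N\le2K+1$, and so
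\begin{equation}\label{eq:NM}
M/L\le N\le LM .
\end{equation}
With $D=\max_b\theta_t(s,b)-\theta_t(s,a)$, we have
\begin{equation}\label{eq:D}
e^{-D}/K\le\pi_t(a|s)\le e^{-D},\qquad\text{and}\qquad u_t(s)\le D\ \text{ whenever }D>0 .
\end{equation}
Together, \eqref{eq:NM} and \eqref{eq:D} give \eqref{eq:Npi}.

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
\textbf{First part.} Derivatives of $N$.

Put $y_b=x_b/N$ and
\[
Z:=\frac WN+\sum_by_bf'(y_b)=1+\sum_b\big(y_bf'(y_b)-f(y_b)\big).
\]
The second expression gives $Z\ge1$. The first gives $Z\le(K+1)M/N\le L^2$. The derivative of the left side of \eqref{eq:N} in $N$ is $-Z/N\neq0$, so $N$ is $C^2$ by the implicit function theorem. Use dots for derivatives along a line $\lambda\mapsto x+\lambda v$. Then $\dot y_b=(v_b-y_b\dot N)/N$ and $\dot Z=\sum_by_bf''(y_b)\dot y_b$. Differentiating \eqref{eq:N} once, and then once more, gives
\begin{equation}\label{eq:der}
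Z\dot N=\sum_bf'(y_b)\,v_b,\qquad Z\ddot N=\frac1N\sum_bf''(y_b)\,(v_b-y_b\dot N)^2 .
\end{equation}
In particular $|\dot N|\le K\|v\|_\infty$.

\textbf{Second part.} Size of one step.

Fix $t,s,a$ with $|A_t(s,a)|\ge\Delta$. Write $\eta_t,\pi(b),\hat g(b)$ for $\eta_t(s),\pi_t(b|s),\hat g_t(s,b)$. Let $x$ be as in Definition~\ref{def:N} and let $v_b=\eta_t(\hat g(b)-\hat g(a))$, so that $N_{t+1}=N(x+v)$.

Put $\bar A=2/(1-\gamma)$ and take $W\ge\log(K\bar A/\Delta)$. We claim that $u_t(s)\le M$. If $D>0$, this is \eqref{eq:D}. If $D=0$, then $\Delta\le\bar A(1-\pi(a))\le\bar AKe^{-u_t(s)}$, so $u_t(s)\le W$. With $\omega:=\sup_{u\ge W}H(u)/u$, it follows that
\begin{equation}\label{eq:etaN}
\eta_t\le H(M)\le\omega LN_t .
\end{equation}
Note that $\omega\to0$ as $W\to\infty$. Take $W$ so large that $2KBL\omega\le1/4$. Then $\|v\|_\infty\le N_t/(4K)$, and so $|N(x+\lambda v)-N_t|\le N_t/4$ for $\lambda\in[0,1]$. This proves (i).

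\textbf{Third part.} Cancellation.

Let $U=\{b:x_b>-N_t/2\}$. This set is $\cF_t$-measurable and contains $a$. For $b\in U$ and $\lambda\in[0,1]$,
\[
x_b+\lambda v_b>-3N_t/4\ge-N(x+\lambda v).
\]
Thus $f'(y_b)=1$ and $f''(y_b)=0$ along the whole segment. Using $\sum_b\hat g(b)=0$ in \eqref{eq:der},
\begin{equation}\label{eq:cancel}
Z\dot N=-\eta_t\,\hat g(a)\sum_bf'(y_b)+\eta_t\sum_{b\notin U}\big(f'(y_b)-1\big)\hat g(b).
\end{equation}
Set $\zeta=\sum_{b\notin U}|\hat g(b)|$ and $\chi=|\hat g(a)|+\zeta\le KB$. In the rest of this proof, $C$ denotes constants that depend only on $K$, $B$ and $f$.

By \eqref{eq:cancel}, $|\dot N|\le K\eta_t\chi$ on the segment. A term of $\ddot N$ in \eqref{eq:der} is nonzero only if $b\notin U$ and $|y_b|\le2$, and in that case $|v_b|\le\eta_t\chi$. Therefore $|\ddot N|\le C\eta_t^2\chi^2/N_t\le C\omega\eta_t\chi$, by \eqref{eq:etaN}. Let $d=N_{t+1}-N_t$, and let $n$ be the value of $Z^{-1}\sum_bf'(y_b)$ at $\lambda=0$. Then $n$ is $\cF_t$-measurable and $n\ge L^{-2}$. Taylor's theorem and the bound on $\dot N$ give
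\[
|d+\eta_tn\,\hat g(a)|\le\eta_t\zeta+C\omega\eta_t\chi,\qquad d^2/N_t\le C\omega\eta_t\chi .
\]

\textbf{Fourth part.} Expectations.

For $b\notin U$ we have $\pi(b)\le e^{-N_t/2}\pi(a)\le e^{-W/(2L)}\pi(a)$. So \eqref{eq:est} gives $\E_t\zeta\le KBe^{-W/(2L)}\pi(a)$ and $\E_t\chi\le KB\pi(a)$. Let $c_0=\mu_{\min}\Delta/L^2$. For $W$ large enough,
\[
\big|\E_td+\eta_t\,n\,w_t(s)\,\pi(a)A_t(s,a)\big|\le\tfrac12c_0\eta_t\pi(a),\qquad \E_t[d^2]/N_t\le\tfrac14c_0\eta_t\pi(a).
\]
Also $n\,w_t(s)|A_t(s,a)|\ge c_0$. If $A_t(s,a)\ge\Delta$, we obtain (ii) with $c=c_0\eta_{\min}/2$. If $A_t(s,a)\le-\Delta$, we obtain $\E_t[d-2d^2/N_t]\ge0$. Since $|d|\le N_t/4$,
\[
\frac1{N_t+d}\le\frac1{N_t}-\frac1{N_t^2}\Big(d-\frac{2d^2}{N_t}\Big),
\]
and (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:goodbad}]
Use the potential that Lemma~\ref{lem:drift} provides for $\Delta$.

\textbf{First part.} Fix $(s,a)$ and $t_0$. The process $N_t+c\sum_{k=t_0}^{t-1}\pi_k(a|s)$, stopped at the first $t\ge t_0$ with $A_t(s,a)<\Delta$, is a nonnegative supermartingale. By (F1) it is almost surely bounded. If it is never stopped, then $N_t$ is bounded and $\sum_t\pi_t(a|s)<\infty$. These two statements contradict \eqref{eq:Npi}. A union over $t_0$ and $(s,a)$ gives (i).

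\textbf{Second part.} The process $(1/N_{k\wedge\tau})_{k\ge t}$ is a nonnegative supermartingale. By (F1) and \eqref{eq:Npi}, for $\delta'<1/K$ the probability in (ii) is at most
\[
\frac{L^2\max\{W,\log(1/\delta)\}}{\log(1/(K\delta'))}.
\]
This tends to $0$ with $\delta'$.
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
\textbf{First part.} Estimator (a).

Apply Lemma~\ref{lem:drift} with $\Delta/2$. Put $\bar N=L\max\{W,\log(1/\delta)\}$ and $\delta_1=e^{-L\bar N}/K$. By \eqref{eq:Npi} we have $N_t\le\bar N$, and $N_k\le\bar N$ implies $\pi_k(a|s)\ge\delta_1$. Call step $k$ \emph{successful} if $N_k-N_{k+1}\ge c\delta_1/2$.

Suppose that $N_k\le\bar N$ and $A_k(s,a)\ge\Delta/2$. Then $N_k-N_{k+1}$ is at most $\bar N$ and has conditional mean at least $c\delta_1$. So step $k$ is successful with conditional probability at least $q:=\min\{1,c\delta_1/(2\bar N)\}$.

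Let $\tau=\inf\{k\ge t:A_k(s,a)<\Delta/2\}$ and $n=\lceil2\bar N/(c\delta_1)\rceil$. With conditional probability at least $q^n$, all steps $k$ with $t\le k<\min\{\tau,t+n\}$ are successful. On this event $\tau<t+n$, since $n$ successes would make the potential nonpositive. A successful step changes $\theta(s,\cdot)$, so it has $s_k=s$ and changes no other state. Hence $\pi_\tau$ and $\pi_t$ agree outside $s$.

Let $T_s\ge0$ be the first time a trajectory visits $s$, and let $\varphi(s')=\E[\gamma^{T_s}\mid s_0=s']\in[0,1]$, so that $\varphi(s)=1$. Under $\pi_\tau$ and $\pi_t$, the trajectory up to $T_s$ has the same law. With $z=V^{\pi_\tau}(s)-V^{\pi_t}(s)$, we therefore have $V^{\pi_\tau}-V^{\pi_t}=z\varphi$. It follows that
\[
\frac\Delta2<A_t(s,a)-A_\tau(s,a)=z\Big(1-\gamma\sum_{s'}P(s'|s,a)\varphi(s')\Big).
\]
The bracket lies in $(0,1]$, so $z>\Delta/2$. Thus $J_\tau-J_t\ge\mu(s)z\ge\mu_{\min}\Delta/2$.

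\textbf{Second part.} Estimator (b).

Let $\pi'$ choose $a$ at $s$ and agree with $\pi_t$ elsewhere. By \eqref{eq:pdl}, $J(\pi')\ge J_t+\mu_{\min}\Delta$. Take $\delta_0\le\min\{\delta,1/K\}$. In each state other than $s$, move the mass of all actions with probability below $\delta_0$ to a most likely action. Since $J$ is Lipschitz, this lowers $J(\pi')$ by at most $\mu_{\min}\Delta/4$ if $\delta_0$ is small, uniformly in $\pi_t$.

The resulting policy uses only actions with $\pi_t$-probability at least $\delta_0$. The MDP restricted to these actions has an optimal deterministic policy $\sigma$. So $J(\sigma)\ge J_t+3\mu_{\min}\Delta/4$, and $\pi_t(\sigma(s')|s')\ge\delta_0$ for all $s'$.

Let $c_1=\eta_{\min}\mu_{\min}\min_{s',b}r(s',b)>0$. Suppose that $\sigma(s')$ has probability $p\ge\delta_0$ and is sampled at $s'$. Its logit rises by at least $c_1(1-p)$ and the other logits fall. Hence its odds $p/(1-p)$ rise by at least $c_1p\ge c_1\delta_0$. With conditional probability at least $\delta_0^{Sn}$, the next $n$ rounds all sample according to $\sigma$, after which all these odds are at least $nc_1\delta_0$. For a large constant $n$, this gives $J_{t+n}\ge J(\sigma)-\mu_{\min}\Delta/4$.
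\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\cA^+$ and $\cA^-$ be the sets of pairs with $A^\sigma>0$ and $A^\sigma<0$. The policy $\sigma$ is optimal exactly when $\cA^+=\emptyset$. If both sets are empty, every policy is optimal by \eqref{eq:pdl} and there is nothing to prove. Otherwise let $2\Delta$ be the smallest nonzero value of $|A^\sigma|$. In case (i), put $\eps=\mu_{\min}\Delta/4$.

By \eqref{eq:pdl}, applied from each initial state, there is a constant $C$ such that
\[
\max\big\{\|A^\pi-A^\sigma\|_\infty,\ |J(\pi)-J(\sigma)|\big\}\le C\nu_\sigma(\pi)\qquad\text{for all }\pi .
\]
Choose $\delta<1/K$ so small that $C\sqrt{K\delta}\le\min\{\Delta,\eps\}$, and that $2BH(D)\le D/2$ for all $D\ge\log(1/(K\delta))$. If $\pi_k(a|s)<\delta$, the quantity $D$ in \eqref{eq:D} is at least $\log(1/(K\delta))$, and one step lowers it by at most $2BH(D)\le D/2$. Hence $\pi_{k+1}(a|s)\le\sqrt{K\delta}$.

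Take $\delta'$ from Lemma~\ref{lem:goodbad}(ii). Suppose that $\nu_\sigma(\pi_t)\le\delta'$, and let $\tau=\inf\{k\ge t:\nu_\sigma(\pi_k)\ge\delta\}$. We have just seen that $\nu_\sigma(\pi_k)\le\sqrt{K\delta}$ for all finite $k\in[t,\tau]$, including $k=\tau$. For these $k$,
\begin{equation}\label{eq:signs}
A_k\ge\Delta\text{ on }\cA^+,\qquad A_k\le-\Delta\text{ on }\cA^-,\qquad J_k\ge J(\sigma)-\eps .
\end{equation}
Let $E$ be the event that $\pi_k(a|s)<\delta$ for all $(s,a)\in\cA^-$ and all these $k$. Lemma~\ref{lem:goodbad}(ii) and a union bound give $\PP_t(E)\ge1/2$.

If $\cA^+=\emptyset$, then $\tau=\infty$ on $E$, and \eqref{eq:signs} gives (ii). If $\cA^+\ne\emptyset$, then $\tau<\infty$ almost surely, by \eqref{eq:signs} and Lemma~\ref{lem:goodbad}(i). On $E$, which belongs to $\cF_\tau$, some pair in $\cA^+$ has $\pi_\tau(a|s)\ge\delta$ and $A_\tau(s,a)\ge\Delta$. Lemma~\ref{lem:improve} at time $\tau$ gives a probability bounded below that $\sup_{k\ge\tau}J_k\ge J_\tau+2\eps\ge J(\sigma)+\eps$. This proves (i).
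\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $\overline J=\limsup J_t$ and $\underline J=\liminf J_t$. The events in the next display are monotone in $t$. By (F3), almost surely and for all rational $q$,
\begin{align}
q>\overline J\ &\Longrightarrow\ \PP_t\big(\textstyle\sup_{k\ge t}J_k\ge q\big)\to0,\label{eq:levy1}\\
q>\underline J\ &\Longrightarrow\ \PP_t\big(\textstyle\inf_{k\ge t}J_k\ge q\big)\to0.\label{eq:levy2}
\end{align}
Fix a sample path on which these hold. We may also assume that, on this path and for all $t$, Lemma~\ref{lem:improve} holds for all rational $\Delta,\delta$, and Lemma~\ref{lem:local} holds for all $\sigma$, with rational $\eps$ in part (ii). Choose $t_j\to\infty$ such that $J_{t_j}\to\overline J$ and $\pi_{t_j}$ converges to some $\bar\pi$.

Suppose that some pair has $\bar\pi(a|s)>0$ and $A^{\bar\pi}(s,a)>0$. Then Lemma~\ref{lem:improve} applies at all large $t_j$, with fixed $\Delta$ and $\delta$. This contradicts \eqref{eq:levy1} for $q\in(\overline J,\overline J+\mu_{\min}\Delta/2)$. Since $\sum_a\bar\pi(a|s)A^{\bar\pi}(s,a)=0$, we conclude that $A^{\bar\pi}$ vanishes on the support of $\bar\pi$.

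Let $\sigma$ be a deterministic policy within that support. By \eqref{eq:pdl}, $V^\sigma=V^{\bar\pi}$. Hence $A^\sigma=A^{\bar\pi}$, $J(\sigma)=\overline J$ and $\nu_\sigma(\pi_{t_j})\to0$. If $\sigma$ were not optimal, Lemma~\ref{lem:local}(i) would contradict \eqref{eq:levy1}. So $\sigma$ is optimal. If $\underline J<J^*$, Lemma~\ref{lem:local}(ii) would contradict \eqref{eq:levy2} for $q\in(\underline J,J^*)$. Thus $J_t\to J^*$. Finally, $0\le V^*(s)-V^{\pi_t}(s)\le(J^*-J_t)/\mu_{\min}$.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Take $r=(\frac12+\Delta,\frac12)$ with $\Delta\in(0,\frac14]$. Let $X_t=\theta_t(1)-\theta_t(2)$ and $p_t=\pi_t(2)=1/(1+e^{X_t})$. Then $J_t\to J^*$ if and only if $X_t\to\infty$. When $X_t>0$, we have $p_t<1/2$. With $z_t:=2\eta h(X_t)/X_t$, the update then reads
\begin{equation}\label{eq:mult}
\frac{X_{t+1}}{X_t}=\begin{cases}1+z_t\,r(1)\,p_t,&\text{if }a_t=1,\\ 1-z_t(1-p_t)/2,&\text{if }a_t=2.\end{cases}
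\end{equation}

\textbf{First part.} Let $0<z_0<z_1$ and $\Delta\le z_0/16$. We show that the event
\[
E=\{X_t\to\infty,\text{ and }z_t\in[z_0,z_1]\text{ for all large }t\}
\]
has probability zero.

At times when $X_t>0$ and $z_t\in[z_0,z_1]$, define
\[
\xi_t=\I\{a_t=1\}\,z_tr(1)p_t-\I\{a_t=2\}\Big(\frac{z_t(1-p_t)}2+\frac{z_t^2(1-p_t)^2}8\Big).
\]
At such times,
\[
\E_t\xi_t=z_tp_t(1-p_t)\Big(\Delta-\frac{z_t(1-p_t)}8\Big)\le0 .
\]
At all other times put $\xi_t=0$. Then $\sum_t\xi_t$ is a supermartingale with bounded increments, and by (F4) it almost surely does not tend to $+\infty$. Now $\log(1+y)\le y$, and $\log(1-y)\le-y-y^2/2$ for $y\in[0,1)$. On $E$, \eqref{eq:mult} therefore gives $\log X_{t+1}-\log X_t\le\xi_t$ for all large $t$, so $\sum_t\xi_t\to+\infty$. Hence $\PP(E)=0$.

If $h(u)=\Theta(u)$, there are $z_0,z_1$, depending only on $\eta$ and $h$, for which $E=\{X_t\to\infty\}$. This proves (i).

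\textbf{Second part.} Assume that $\PG(h)$, with the given $\eta$, converges almost surely for all reward vectors and all $\theta_1$. We show that for each $\Delta\in(0,\frac14]$, almost surely, $z_t<8$ for all large $t$.

If $X_t>0$, $z_t\ge4$ and $a_t=2$, then $X_{t+1}<0$ by \eqref{eq:mult}. Since $X_t\to\infty$, this happens only finitely often. By (F2), almost surely,
\begin{equation}\label{eq:danger}
\sum_tp_t\,\I\{X_t>0,\ z_t\ge4\}<\infty .
\end{equation}
Suppose that, with positive probability, $z_t\ge4$ for all large $t$. On that event only action $1$ is sampled from some time on. There are countably many finite histories, so there is a parameter vector from which action $1$ is sampled forever with positive probability. This probability does not involve $r(2)$. Start from that vector and change $r(2)$ to $1$. Action $2$ is now optimal, and with positive probability $\pi_t(2)$ decreases forever. This contradicts the assumption. So, almost surely, $z_t<4$ infinitely often.

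Let $i$ be a large time with $z_i\ge8$, and let $k>i$ be the next time with $z_k<4$. For $t\in[i,k)$ we have $a_t=1$, and hence $h(X_{t+1})\ge h(X_t)$. By \eqref{eq:mult}, $1/z_{t+1}\le1/z_t+p_t$. Summing gives $\sum_{t=i}^{k-1}p_t\ge\frac14-\frac18$. By \eqref{eq:danger}, this is impossible for large $i$.

\textbf{Third part.} Keep the assumption of the second part. For large $t$ we have $X_{t+1}-X_t\le8X_tp_t\le1$. So for every large $u$ there is a $t$ with $X_t\in[u,u+1]$ and $z_t<8$. This gives $2\eta h(u)\le8(u+1)$, and hence $\limsup h(u)/u\le4/\eta$.

If $\liminf h(u)/u>0$, choose $z_0\in(0,8)$ below $2\eta\liminf h(u)/u$. Put $z_1=8$ and $\Delta=\min\{1/4,z_0/16\}$. The second part gives $\PP(E)=1$, contradicting the first part. Thus each hypothesis in (ii) rules out the assumption.
\end{proof}

\section{Proofs for the Geometry-Convergence Trade-off (Section~\ref{sec:rates})}
\label{app:rates}

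By \eqref{eq:pdl},
\begin{equation}\label{eq:R}
J^*-J_t=\sum_sR_t(s),\qquad R_t(s):=-w_t(s)\sum_a\pi_t(a|s)A^*(s,a).
\end{equation}
Fix a state whose set $\cB$ of sub-optimal actions is nonempty, and drop the state from the notation. Let $p_t=\sum_{b\in\cB}\pi_t(b)$ and $2\Delta=\min_{b\in\cB}|A^*(b)|$. Then $R_t=\Theta(p_t)$. By Theorem~\ref{thm:suff}, $A_t\to A^*$ and $p_t\to0$. After a shift we may assume that $\sum_a\theta_t(a)=0$ for all $t$. Write
\[
\cM_T(a):=\sum_{t<T}\eta_t\big(\hat g_t(a)-\E_t\hat g_t(a)\big)
\]
for the martingale part of $\theta_T(a)$. Asymptotic statements in this appendix hold almost surely, and their constants may depend on the path.

We begin with some rough bounds. Part (iii) below adapts the logarithmic bound on the logits used for bandits in \citep{lattimore}. Part (iv) follows the comparison of cumulative progress with cumulative noise in \citep{mei24}.

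\begin{lemma}\label{lem:rough}
Under Assumption~\ref{as:step}, the following hold.
\begin{enumerate}
\item[\textbf{(i)}] For all $\eps>0$ and $a$, $\sum_t|\theta_{t+1}(a)-\theta_t(a)|\,\I\{\pi_t(a)\le t^{-1-\eps}\}<\infty$.
\item[\textbf{(ii)}] $u_t\le(1+o(1))\log t$. In particular, $\eta_t\le H(2\log t)=o(\log t)$ for large $t$.
\item[\textbf{(iii)}] $\|\theta_t\|_\infty=O(\log t)$.
\item[\textbf{(iv)}] $\sum_{t\le T}p_t=O(\log^2T)$. If $H(u)=O(u^\beta)$ with $0\le\beta<1$, then also $\cM_T(b)=o(\log T)$ for all $b\in\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{First part.} If $t>K$ and $\pi_t(a)\le t^{-1-\eps}$, then $u_t\le\log(1/\pi_t(a))$ by \eqref{eq:D}. By \eqref{eq:est}, the $t$-th term has conditional mean at most $B\pi_t(a)H(\log(1/\pi_t(a)))\le Ct^{-1-\eps}\log t$, with $C$ deterministic. The series therefore has finite expectation.

\textbf{Second part.} If $u_j>(1+\eps)\log j$, every action except the leading one has probability at most $j^{-1-\eps}$. The increment of the leading logit is minus the sum of the others. By (i), the total variation of $u$ over all such steps is finite. After any other step $j<t$,
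\[
u_{j+1}\le(1+\eps)\log t+2BH\big((1+\eps)\log t\big).
\]
Considering the last step of this second kind before $t$, if there is one, gives $u_t\le(1+\eps+o(1))\log t$.

\textbf{Third part.} The largest logit is nonnegative, so $\theta_j(a)\le-2\log j$ implies $\pi_j(a)\le j^{-2}$. By (i), the total variation of $\theta(a)$ over such steps is finite. After any other step $j<t$, part (ii) gives $\theta_{j+1}(a)\ge-O(\log t)$. Hence $\theta_t(a)\ge-O(\log t)$ for all $a$. The upper bound follows because the logits sum to zero.

\textbf{Fourth part.} Let $\Lambda_T=\sum_{t<T}\eta_tp_t$. For $b\in\cB$, \eqref{eq:est} and (ii) bound the predictable variation of $\cM_T(b)$ by $O(H(2\log T)\Lambda_T)$. So for $\alpha\in(\frac12,1)$, (F5) gives
\begin{equation}\label{eq:mart}
\cM_T(b)=O\big(1+(H(2\log T)\Lambda_T)^\alpha\big).
\end{equation}
For large $t$, the drift of $\sum_{b\in\cB}\theta_t(b)$ is at most $-\mu_{\min}\Delta\eta_tp_t$. Together with (iii), this gives $\Lambda_T=O(\log T+(H(2\log T)\Lambda_T)^\alpha)$. Consequently,
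\[
\Lambda_T=O\big(\log T+H(2\log T)^{\alpha/(1-\alpha)}\big).
\]
Taking $\alpha=2/3$ and using $\eta_t\ge\eta_{\min}$ proves the first claim. For the second, take $\alpha\in(\frac12,\frac1{1+\beta})$. Then $\Lambda_T=O(\log T)$, and \eqref{eq:mart} is $O((\log T)^{(1+\beta)\alpha})=o(\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:rough}(iv), $p_t$ is small at some time in every long interval. We show that it cannot rise much afterwards.

\textbf{First part.} An exponential supermartingale.

Fix $b\in\cB$ and let $\Phi_t=\sum_{a\notin\cB}\max\{\theta_t(a)-\theta_t(b),0\}$. The sum has at most $m$ terms, and some optimal action has probability at least $(1-p_t)/K$. Therefore
\begin{equation}\label{eq:Phi}
\pi_t(b)\le e^{-\Phi_t/m},\qquad \Phi_t\ge\log\frac{1-p_t}{Kp_t}.
\end{equation}
Let $U=\{a\notin\cB:\theta_t(a)>\theta_t(b)\}$. By convexity, $\Phi_{t+1}-\Phi_t\ge\eta_t\xi_t$, where
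\[
\xi_t:=\sum_{a\in U}\big(\hat g_t(a)-\hat g_t(b)\big)=-\sum_{a\notin U}\hat g_t(a)-|U|\,\hat g_t(b).
\]
Every action outside $U$ has probability at most $p_t$. Hence $|\xi_t|\le KB$ and $\E_t\xi_t^2\le K^2B^2p_t$.

Suppose that $\|A_t-A^*\|_\infty\le\Delta/K$. Then $-|U|\hat g_t(b)$ has nonnegative mean. The complement of $U$ consists of $\cB$ and at most $K-1$ optimal actions, so
\[
\E_t\xi_t\ge w_t\Big(\Big(2\Delta-\frac\Delta K\Big)p_t-(K-1)\frac\Delta Kp_t\Big)\ge\mu_{\min}\Delta p_t .
\]
Put $\lambda_0=\min\{1/(KB),\ \mu_{\min}\Delta/(KB)^2\}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, at such times we have
\begin{equation}\label{eq:expo}
\E_t\,e^{-\lambda\xi_t}\le1\qquad\text{for all }\lambda\in[0,\lambda_0].
\end{equation}

\textbf{Second part.} The upper bound.

Fix $\eps\in(0,1)$. Let $\ell_j=(1+\eps)^j$, $T_j=\lceil e^{\ell_j}\rceil$ and $H_j=H(3\ell_{j+2})$. The hypothesis on $H$ gives $H_j=o(\ell_j/\log j)$. Define the stopping times
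\begin{align*}
\tau_j&=\inf\{t\ge T_j:\ p_t\le e^{-\ell_j}\},\\
\tau_j'&=\inf\{t\ge\tau_j:\ \eta_t>H_j\ \text{ or }\ \|A_t-A^*\|_\infty>\Delta/K\}.
\end{align*}
Each $\tau_j$ is finite because $p_t\to0$. By \eqref{eq:expo}, $\exp\{-\lambda_0(\Phi_{t\wedge\tau_j'}-\Phi_{\tau_j})/H_j\}$ is a supermartingale from time $\tau_j$ on. By (F1), the probability that $\Phi_t<\Phi_{\tau_j}-\eps\ell_j$ for some $t\in[\tau_j,\tau_j']$ is at most $\exp\{-\lambda_0\eps\ell_j/H_j\}$. This is at most $j^{-2}$ for large $j$, so only finitely many of these events occur.

For large $j$ we have $\tau_j\le T_{j+1}$. Otherwise
\[
\sum_{t\le T_{j+1}}p_t\ge(T_{j+1}-T_j)\,e^{-\ell_j}\ge\tfrac12e^{\eps\ell_j},
\]
whereas Lemma~\ref{lem:rough}(iv) bounds this sum by $O(\ell_j^2)$. We also have $\tau_j'>T_{j+2}$ for large $j$, by Lemma~\ref{lem:rough}(ii) and $A_t\to A^*$. So for large $j$ and all $t\in[T_{j+1},T_{j+2}]$, \eqref{eq:Phi} gives
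\[
\Phi_t\ge\Phi_{\tau_j}-\eps\ell_j\ge(1-\eps)\ell_j-\log(2K)\ge\frac{1-\eps}{(1+\eps)^2}\log t-O(1).
\]
As $\eps$ and $b$ were arbitrary, \eqref{eq:Phi} yields $p_t\le t^{-1/m+o(1)}$. Now sum over states in \eqref{eq:R}.

\textbf{Third part.} The lower bound.

If $m=1$, then $p_t$ is at least the second largest action probability, so $p_t\ge e^{-u_t}/K$. Combining this with the second part and Lemma~\ref{lem:rough}(ii) gives, in every state,
\begin{equation}\label{eq:sharp}
p_t=t^{-1+o(1)},\qquad u_t=(1+o(1))\log t .
\end{equation}
By \eqref{eq:R}, $J^*-J_t=t^{-1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix a state and let $a^*$ be its optimal action.

\textbf{First part.} For all $b,b'\in\cB$, we have $\theta_t(b)-\theta_t(b')=o(\log t)$.

Fix $\eps>0$. Let $k<t$ be the last time with $\pi_k(b')>k^{-1-\eps}$, or let $k=1$ if there is none. By \eqref{eq:sharp},
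\[
\theta_k(b)-\theta_k(b')\le2\eps\log t+O(1).
\]
By Lemma~\ref{lem:rough}(i) and (ii), $\theta_t(b')\ge\theta_k(b')-o(\log t)$. The drift of $\theta(b)$ is eventually negative, so
\[
\theta_t(b)\le\theta_k(b)+O(1)+2\max_{j\le t}|\cM_j(b)|=\theta_k(b)+o(\log t),
\]
by Lemma~\ref{lem:rough}(iv). Together these give $\theta_t(b)-\theta_t(b')\le(2\eps+o(1))\log t$. Let $\eps\to0$, and exchange $b$ and $b'$.

\textbf{Second part.} The constant.

Eventually $a^*$ has the largest logit. By \eqref{eq:sharp} and the first part, $\theta_t(a^*)-\theta_t(b)\sim\log t$ for each $b\in\cB$. Since the logits sum to zero,
\[
K\theta_t(a^*)=\sum_{b\in\cB}\big(\theta_t(a^*)-\theta_t(b)\big)\sim(K-1)\log t .
\]
The martingale part of $\theta_t(a^*)$ is $-\sum_{b\in\cB}\cM_t(b)=o(\log t)$. By $A_t\to A^*$ and \eqref{eq:sharp}, its drift at time $t$ is
\[
-\eta_tw_t\sum_{b\in\cB}\pi_t(b)A_t(b)=(1+o(1))\,\eta\,(\log t)^\beta R_t .
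\]
With $c=(K-1)/(K\eta)$, it follows that $\Gamma_T:=\sum_{t=2}^T(\log t)^\beta R_t\sim c\log T$. Summation by parts gives
\begin{align*}
\sum_{t=2}^TR_t&=\frac{\Gamma_T}{(\log T)^\beta}+\sum_{t=2}^{T-1}\Gamma_t\Big(\frac1{(\log t)^\beta}-\frac1{(\log(t+1))^\beta}\Big)\\
&\sim c\Big(1+\frac\beta{1-\beta}\Big)(\log T)^{1-\beta}=\frac c{1-\beta}(\log T)^{1-\beta}.
\end{align*}
Summing over the $S$ states in \eqref{eq:R} completes the proof.
\end{proof}

\section{Supporting Results}
\label{app:facts}

We use the following standard facts; see \citet[Chapter~4]{durrett}.
\begin{description}
\item[(F1)] A nonnegative supermartingale $(Y_k)_{k\ge t}$ converges almost surely to a finite limit, and $\PP_t(\sup_{k\ge t}Y_k\ge y)\le Y_t/y$ for $y>0$.
\item[(F2)] If $E_t\in\cF_{t+1}$, then almost surely, $E_t$ occurs infinitely often if and only if $\sum_t\PP_t(E_t)=\infty$.
\item[(F3)] If $E_t,E\in\cF_\infty$ and $\I_{E_t}\to\I_E$ almost surely, then $\PP_t(E_t)\to\I_E$ almost surely.
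\item[(F4)] Almost surely, a martingale with bounded increments either converges to a finite limit or has $\liminf=-\infty$. By the Doob decomposition, a supermartingale with bounded increments therefore almost surely does not tend to $+\infty$.
\item[(F5)] If $\cM_t$ is a martingale with square-integrable increments and predictable variation $\langle\cM\rangle_t$, then for each $\alpha>1/2$, $\cM_t=O(1+\langle\cM\rangle_t^\alpha)$ almost surely.
\end{description}

\end{document}
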